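# Reaching the convergence domain of Newton's method in $n^{1/4+o(1)}$ steps for most complex polynomial systems of a common degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of finding a starting point that satisfies the Smale–Wang convergence criterion for Newton's method. For a Gaussian system of $n$ complex homogeneous equations of a common degree $d\ge2$, a randomized method finds such a point in $O(n^{1/4}\log^{26}n)$ steps, with any prescribed probability less than one, provided that $n$ is large. The bound does not depend on $d$. Each step costs $N(\log n)^{O(1)}$ exact arithmetic operations, where $N$ is the number of coefficients. The method follows a Levenberg–Marquardt flow with a second-order correction, and its step length is controlled by a center $\gamma_0$-condition. An example compares the bound with earlier ones.

**Mathematics Subject Classification (2020):** 65H10, 65H20, 65Y20.

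**Keywords:** Newton's method, semi-local convergence, Smale's α-theory, center condition, random polynomial system.

## 1. Introduction

Let $\mathcal H$ be the space of systems $F=(f_1,\dots,f_n)$ of homogeneous polynomials of degree $d\ge2$ on $\mathbb C^{n+1}$. Its dimension is $N=n\binom{n+d}{d}\ge n^3/2$. We give it the standard Gaussian (Kostlan) measure, for which $\mathbb E f_i(x)\overline{f_j(x')}=\delta_{ij}\langle x,x'\rangle^d$. We consider the problem of approximating a nonzero solution of
$$F(x)=0.\tag{1.1}$$
Given a unit vector $x$, choose a unitary matrix $U$ with $Ue_0=x$, and put
$$g(z)=F\big(U(1,z/\sqrt d)\big),\qquad z\in\mathbb C^n.\tag{1.2}$$
Newton's method started at $x$ is the iteration $z_0=0$, $z_{i+1}=z_i-g'(z_i)^{-1}g(z_i)$. Its convergence is governed by
$$\beta=\|g'(0)^{-1}g(0)\|,\qquad \gamma=\sup_{r\ge2}\Big\|\frac{g'(0)^{-1}g^{(r)}(0)}{r!}\Big\|^{1/(r-1)},\qquad \alpha(F,x)=\beta\gamma .$$

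**Theorem 1.1.** [14, 19, 20] *If $\alpha(F,x)\le3-2\sqrt2$, then $\{z_i\}$ is well defined and converges to a zero of $g$. If $\alpha(F,x)\le(13-3\sqrt{17})/4$, then moreover $\|z_{i+1}-z_i\|\le2^{1-2^i}\beta$ for all $i$.*

Argyros and Khattri [2] sought to admit more starting points by controlling the inverse of the derivative with a smaller *center* constant $\gamma_0$. Such criteria lead to a basic question: how much work is needed to reach an admissible point when none is given?

For random polynomial systems this is Smale's 17th problem [15]. Polynomial average cost was established in [5, 6, 8]. For linear homotopy, Armentano, Beltrán, Bürgisser, Cucker and Shub [3] obtained $O(nd^{3/2}N^{1/2})$ steps on average, each of cost $O(N)$. Lairez [9] obtained $O(n^4d^2)$ steps and total cost $O(n^6d^4N)$. Another step bound polynomial in $n$ and $d$ is given in [7].

We prove in Theorem 2.10 that, for each $\delta>0$ and all large $n$, a point with $\alpha(F,x)\le n^{-1/2}$ is found with probability at least $1-\delta$ in $O(n^{1/4}\log^{26}n)$ steps. The total cost is $n^{1/4}N(\log n)^{O(1)}$. We work in the real-number model, with square roots and Gaussian sampling. Unlike the results just quoted, ours requires a common degree and is not a bound on the mean time to success.

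The method has two ingredients.

The first is a flow under which the pair (system, point) stays close in law to an explicit family of distributions. The Levenberg–Marquardt direction [10, 11] has this property for one particular damping schedule, but following that schedule to the end would take about $\sqrt n$ steps. Stronger damping permits longer steps and disturbs the distribution. We cancel the disturbance with a term built from the second derivative of $F$ (Lemma 2.5). This is the main new step.

The second is a center condition, in norms determined by the derivative at the current point. As in [2], it controls inverses through the Banach lemma. Smale's $\gamma$ is used only at the last point.

Transporting densities by a flow goes back to Moser [13]. Adding a drift to keep a system near a moving equilibrium is the idea of "escorted" simulations [17]. Keeping track of the law of (system, zero) is due to Beltrán and Pardo [5]. Second derivatives are used differently, for descent on real underdetermined systems, in [12]. High-order predictors are standard in path tracking; see [16].

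Section 2 contains the method and its analysis. Section 3 compares the bounds for quadratic systems.

## 2. Convergence analysis

Throughout, $K\ge2$ is a fixed parameter, $n$ is large in terms of $K$, and $L=\lceil\log n\rceil^5$. The constants in $\lesssim$ and $O(\cdot)$ are absolute, and all estimates are uniform in $d$.

For a random variable $X$, we write $\|X\|_q$ for its $L^q$-norm, $\operatorname{sd}X$ for its standard deviation, and
$$[X]=\inf_c\mathbb E|X-c|.$$
The notation $X=O_*(a)$ means $\|X\|_q\le C_qa$ for every finite $q$. Such bounds can be multiplied, by Hölder's inequality. The Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

Expand (1.2) as
$$g(z)=y+Jz+\sum_{r\ge2}\frac{T_r(z,\dots,z)}{r!},\qquad T=T_2 .$$
For fixed $U$, each component of $g$ has covariance $(1+\langle z,z'\rangle/d)^d$. Hence $y,J,T_2,T_3,\dots$ are independent, and $y$ and $J$ are standard complex Gaussian. Also, $T_r/r!$ is a standard Gaussian symmetric tensor multiplied by a number at most $(r!)^{-1/2}$. With $c_d=1-1/d\ge1/2$,
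$$\mathbb E\,T_{iae}\overline{T_{i'a'e'}}=c_d\,\delta_{ii'}(\delta_{aa'}\delta_{ee'}+\delta_{ae'}\delta_{ea'}).\tag{2.1}$$

A vector $v\in\mathbb C^n=e_0^\perp$ moves the frame by
$$\dot U=d^{-1/2}\,U(ve_0^*-e_0v^*).\tag{2.2}$$
Euler's identity gives $\dot g(z)=g'(z)v-(v^*z)\big(g(z)-g'(z)z/d\big)$. Let $\partial_v$ be the part of this derivative that is complex linear in $v$, and let $\partial_a=\partial_{e_a}$. Then
$$\begin{gathered}\partial_vy=Jv,\qquad \partial_vy^*=0,\qquad \partial_vJ=T(v,\cdot),\qquad \partial_vJ^*=-vy^*,\\ \partial_v\overline{T_{ief}}=-c_d\big(v_e\overline{J_{if}}+v_f\overline{J_{ie}}\big).\end{gathered}\tag{2.3}$$
Left-invariant fields preserve Haar measure. Therefore, when $v$ depends on $U$, the field (2.2) has divergence $2\operatorname{Re}\sum_a\partial_av_a$.

For $s>0$, put
$$Q_s=(s^2+JJ^*)^{-1},\quad \lambda_s=Q_sy,\quad \mu_s=J^*\lambda_s,\quad \Psi_s=y^*Q_sy,\quad m_s=s\operatorname{tr}Q_s,\quad \ell_s=s\sqrt n .$$
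Thus $-\mu_s$ is the Levenberg–Marquardt step with damping $s^2$. Let $\bar m_s$ be the positive root of $m^2+sm=n$. It decreases in $s$ and satisfies $\sqrt n-s\le\bar m_s\le\sqrt n$.

**Definition 2.1.** For $b,\sigma>0$, let $P_{b,\sigma}$ be the probability density of $(F,U)$, relative to the product of Gaussian and Haar measure, that is proportional to
$$\det(\sigma^2+JJ^*)\,e^{-b\|y\|^2}.$$
We write $\rho=(1+b)^{-1/2}$ and $\ell=\ell_\sigma$.

This density depends on $U$ only through $x=Ue_0$. Under it, $y,J,T_2,\dots$ are still independent, $y/\rho$ is standard Gaussian, and the $T_r$ keep their laws. Expectations below refer to $P_{b,\sigma}$.

For a matrix field $w(J)$, define, using Wirtinger derivatives,
$$\mathcal Aw=\operatorname{div}_Jw+\operatorname{tr}\big(wJ^*(Q_\sigma-I)\big),\qquad \operatorname{div}_Jw=\sum_{i,a}\frac{\partial w_{ia}}{\partial J_{ia}}.$$
Integration by parts gives $\mathbb E\mathcal Aw=0$ for all fields used below. We shall repeatedly use that the map $H\mapsto M_1HM_2$ has trace $\operatorname{tr}M_1\operatorname{tr}M_2$ and Frobenius norm $\|M_1\|_F\|M_2\|_F$.

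**Lemma 2.2.** *Let $s>0$ and $R_s=\operatorname{tr}(Q_sJJ^*Q_\sigma)$. Then the following hold.*

*(a) $\mathbb E(m_s^2+sm_s+R_s)=n$, and $\|m_s\|_q^2\le n+q/s^2$ for every even $q$.*

*(b) If $\ell_s\ge1$, then $\|m_s-\bar m_s\|_2\le3/s$.*

*(c) If $\varphi$ is real and $|\varphi(\xi)|\le1/(s^2+\xi)$ for $\xi\ge0$, then*
$$\operatorname{sd}\big(y^*\varphi(JJ^*)y\big)\le2\rho^2\sqrt{\ell_s}/s^2.$$

*Proof.* Let $\xi_i$ be the eigenvalues of $JJ^*$, and drop the index $s$. The derivative of $QJ$ in $J$ is $H\mapsto QH(I-J^*QJ)$. Hence
$$S:=\mathcal A(QJ)=m^2+sm-n+R.$$
Apply $\mathbb E\mathcal Aw=0$ to $w=\phi\,QJ$, where $\phi$ is a symmetric function of the $\xi_i$. This gives
$$\mathbb E(\phi S)=-\mathbb E\,\mathcal X\phi,\qquad \mathcal X=\sum_i\frac{\xi_i}{s^2+\xi_i}\frac{\partial}{\partial\xi_i}.$$
We have $0\le R\le m/s$, $|\mathcal Xm|\le m/s^2$ and $|\mathcal XR|\le m/s^3$. Taking $\phi=1$ gives the identity in (a). Taking $\phi=m^q$ gives $\mathbb Em^{q+2}\le(n+q/s^2)\mathbb Em^q$, which completes (a).

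Taking $\phi=S$ gives, for $\ell_s\ge1$,
$$\mathbb ES^2\le\mathbb E\big((2m+s)m/s^2+m/s^3\big)\le3n/s^2.$$
Thus $\|m^2+sm-n\|_2\le3\sqrt n/s$. Now (b) follows from $m^2+sm-n=(m-\bar m)(m+\bar m+s)$ and $\bar m+s\ge\sqrt n$.

The $\xi_i$ have density proportional to $\prod_{i<j}(\xi_i-\xi_j)^2\prod_i(\sigma^2+\xi_i)e^{-\xi_i}$. They form a determinantal process whose kernel is an orthogonal projection [1, Section 4.2], so $\operatorname{Var}\sum_i\varphi(\xi_i)\le\mathbb E\sum_i\varphi(\xi_i)^2$. Conditioning on $J$, we bound the variance in (c) by
$$2\rho^4\,\mathbb E\sum_i\varphi(\xi_i)^2\le2\rho^4\sqrt n/s^3.\qquad\square$$

For $\ell_s\ge1$, part (a) implies
$$\begin{aligned}s^2\|Q_s\|_F^2+\|Q_sJ\|_F^2&=\operatorname{tr}Q_s=O_*(\ell_s/s^2),\\ s^2\|\lambda_s\|^2+\|\mu_s\|^2&=\Psi_s=O_*(\rho^2\ell_s/s^2).\end{aligned}\tag{2.4}$$

From now on $b=e^{2t}$, $\sigma=\sigma(t)$ and $P=P_t=P_{b,\sigma}$. For a field $v$, define
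$$\operatorname{div}_Pv=P^{-1}\sum_a\partial_a(Pv_a),\qquad D=\partial_t\log P+2\operatorname{Re}\operatorname{div}_Pv.$$
We call $D$ the *defect* of $v$. It measures how far the flow is from transporting the densities $P_t$ exactly.

**Lemma 2.3.** *Let $v=-\mu_\sigma+u$, where $u$ is smooth and grows at most polynomially in $F$, together with its derivatives.*

*(a) The flow (2.2) carries $P_{t_0}$ to a law within total variation distance $2\int_{t_0}^{t_1}[D]\,dt$ of $P_{t_1}$.*

*(b) With $k=\sigma m_\sigma$, and up to a term depending only on $t$,*
$$\tfrac12D=(1+\dot\sigma/\sigma)k+(k-b\sigma^2)\Psi_\sigma+\|\mu_\sigma\|^2+\operatorname{Re}\operatorname{div}_Pu.\tag{2.5}$$

*Proof.* Fix $F$ and let $\Phi_t$ be the flow. By Liouville's formula, the logarithmic derivative of $(P_t\circ\Phi_t)\operatorname{Jac}\Phi_t$ is $D\circ\Phi_t$. Integrating over $t$, $U$ and $F$ bounds the distance in (a) by $\int\mathbb E|D|\,dt$. Since $\mathbb ED=0$, we have $\mathbb E|D|\le2[D]$.

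For (b), put $E=(\sigma^2+J^*J)^{-1}$ and $\mu=\mu_\sigma=EJ^*y$. Note that $\|y\|^2-y^*J\mu=\sigma^2\Psi_\sigma$. By (2.3),
$$\partial_v\mu=E\big(J^*Jv-\sigma^2\Psi_\sigma v-J^*T(v,\mu)\big),$$
$$\partial_\mu\log P=\operatorname{tr}\big(EJ^*T(\mu,\cdot)\big)-\|\mu\|^2-b\big(\|y\|^2-\sigma^2\Psi_\sigma\big).$$
The terms containing $T$ cancel because $T$ is symmetric. Hence
$$\operatorname{div}_P\mu=n-k-k\Psi_\sigma-\|\mu\|^2-b\|y\|^2+b\sigma^2\Psi_\sigma.$$
Finally, $\partial_t\log P=2(\dot\sigma/\sigma)k-2b\|y\|^2$, up to a term depending only on $t$. $\square$

We can now specify the flow.

**Definition 2.4.** Put $b_0=n^{-2}$, $b_1=L\sqrt n$, $b_2=n^{3/2}/(K^2L^3)$ and $b_3=n^{10}$. The field $v=-\mu_\sigma+u$ is defined in three phases.

*Phase I* ($b_0\le b\le b_1$). Take $\sigma^2=n/(b(1+b))$ and $u=0$.

*Phase II* ($b_1\le b\le b_2$). Take
$$\sigma^2=\frac{\theta^2n}{b(1+b)},\qquad \theta=1+\frac{\sqrt{b/b_1}-1}{L}.$$
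Let $p=\lfloor\log_2(L\sqrt n)\rfloor$, $s_j=2^j\sigma$, $\tau=L\sigma$ and $A=b\sigma-\bar m_\sigma$. Writing an index $j$ for $s_j$, put
$$w=\frac{A}{2\sqrt n}\sum_{j=0}^{p-1}s_j\big(s_j\lambda_j\mu_{j+1}^*+s_{j+1}\lambda_{j+1}\mu_j^*\big),\qquad \Pi=\frac{\tau}{\sqrt n}(\tau^2+J^*J)^{-1},$$
$$u_a=c_d^{-1}\sum_{i,e,f}\overline{T_{ief}}\;\Pi_{ae}\,w_{if}.\tag{2.6}$$

*Phase III* ($b_2\le b\le b_3$). Take $\sigma=\varsigma:=1/(L\sqrt n)$ and $u=0$.

The damping is continuous at $b_1$ and jumps at $b_2$. Replacing $U$ by $U\operatorname{diag}(1,W)$ replaces $v$ by $W^*v$. So (2.2) defines a differential equation for $x$ alone.

In Phase I we have $\bar m_\sigma=b\sigma$. In Phase II we have $\dot\theta=\theta-1+1/L$, and hence
$$1+\frac{\dot\sigma}{\sigma}+\frac1\theta=\frac1{L\theta}+\frac1{1+b}.\tag{2.7}$$
In particular $\dot\sigma/\sigma\le-1/2$. The value of $\ell$ at the end of Phase II tends to $K$ as $n\to\infty$, so we may assume that it lies in $[K/2,2K]$.

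Put $\Lambda=\rho n/\ell$. In Phases I and II, $\Lambda^2$ equals $b$ and $b/\theta^2$, respectively. The definitions give, throughout Phase II,
$$\begin{gathered}1\le\ell\le\sqrt n/L,\qquad b\sigma^2\le\sqrt n/L,\qquad \rho^2\ell\le L^{-2},\qquad \rho^2\ell/\sigma^2\le1,\\ 0\le A\le b\sigma,\qquad \ell_p\le n,\qquad 2^p\le L\sqrt n\le\Lambda^2\le L^3\sqrt n.\end{gathered}\tag{2.8}$$

Without $u$, the main fluctuation of (2.5) in Phase II would be that of $-A\sigma\Psi_\sigma$. The next lemma shows that $u$ cancels it.

**Lemma 2.5.** *In Phase II,*
$$\big[\operatorname{div}_Pu-A\sigma\Psi_\sigma\big]\lesssim\ell^{-1/2}+pL^{-1/2}.$$

*Proof.* The matrix $w$ is a sum of $2p$ terms $\kappa\lambda_s\mu_{s'}^*$, where $\{s,s'\}=\{s_j,s_{j+1}\}$ and
$$0\le\kappa\le\kappa_j:=b\sigma s_j^2/\sqrt n.$$
The derivative of $\lambda_s\mu_{s'}^*$ in $J$ is
$$H\longmapsto-Q_sH\mu_s\mu_{s'}^*+\lambda_s\lambda_{s'}^*\,H\,s'^2(s'^2+J^*J)^{-1}.\tag{2.9}$$

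*Step 1: comparison of $\mathcal Aw$ with $A\sigma\Psi_\sigma$.* Taking traces in (2.9), we find
$$\begin{aligned}\operatorname{div}_J\big(s\lambda_s\mu_{s'}^*+s'\lambda_{s'}\mu_s^*\big)&=(m_s+m_{s'})\,y^*Q_s(ss'-JJ^*)Q_{s'}y\\&=(m_s+m_{s'})\,\frac{s\Psi_s-s'\Psi_{s'}}{s'-s}.\end{aligned}$$
Summing over $j$ gives
$$\operatorname{div}_Jw=A\sigma\Psi_\sigma-As_p\Psi_p+\sum_{j<p}\varepsilon_j\Delta_j,$$
where
$$\varepsilon_j=\frac{m_j+m_{j+1}}{2\sqrt n}-1,\qquad \Delta_j=A(s_j\Psi_j-s_{j+1}\Psi_{j+1}).$$

Put $\nu_j=1/\ell_j+\ell_j/n$. Since $A\rho^2\le\sigma$, Lemma 2.2 yields
$$\|\varepsilon_j\|_2\lesssim\nu_j,\qquad \operatorname{sd}\varepsilon_j\lesssim1/\ell_j,\qquad |\mathbb E\Delta_j|\lesssim\ell\nu_j,\qquad \operatorname{sd}(As_j\Psi_j)\lesssim\ell/\sqrt{\ell_j}.$$
Consequently
$$[\varepsilon_j\Delta_j]\le\|\varepsilon_j\|_2\operatorname{sd}\Delta_j+|\mathbb E\Delta_j|\operatorname{sd}\varepsilon_j\lesssim\nu_j\ell/\sqrt{\ell_j},$$
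and $[As_p\Psi_p]\lesssim\sqrt{\ell/2^p}\lesssim1/L$.

The $j$th part of $\operatorname{tr}(wJ^*(Q_\sigma-I))$ has the form $y^*\varphi(JJ^*)y$ with
$$|\varphi(\xi)|\lesssim\kappa_j\,\frac{s_j^{-2}+1}{s_j^2+\xi}.$$
By Lemma 2.2(c), its standard deviation is also $\lesssim\nu_j\ell/\sqrt{\ell_j}$. Summing the geometric series and using (2.8), we obtain
$$[\mathcal Aw-A\sigma\Psi_\sigma]\lesssim\ell^{-1/2}+\ell/\sqrt n+1/L\lesssim\ell^{-1/2}+1/L.\tag{2.10}$$

*Step 2: decomposition of $\operatorname{div}_Pu$.* Write $\Theta_{a,ief}=\Pi_{ae}w_{if}$. According to (2.3), there are three contributions.

1. Differentiating $\overline T$ in (2.6) gives $-\operatorname{tr}\Pi\,\operatorname{tr}(wJ^*)-\operatorname{tr}(w\Pi J^*)$.

2. Differentiating $P\Theta$ through $J$ gives
$$c_d^{-1}\sum\overline{T_{ief}}\,T_{i'aa'}\,\nabla_{i'a'}\Theta_{a,ief},\qquad \nabla=\frac{\partial}{\partial J}+\frac{\partial\log P}{\partial J}.$$

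3. Differentiating $P\Theta$ through $y$ and $J^*$, an operation we denote by $\partial'$, gives
$$c_d^{-1}\sum\overline{T_{ief}}\,\Upsilon_{ief},\qquad \Upsilon_{ief}=P^{-1}\sum_a\partial_a'(P\Theta_{a,ief}).$$

Condition on $(y,J)$. By (2.1), the first contribution and the mean of the second add up to $\mathcal A(w\operatorname{tr}\Pi+w\Pi)$. The covariance operator of $T$ has norm $2c_d$, and $c_d\ge1/2$. Hence
$$\operatorname{div}_Pu=\mathcal A(w\operatorname{tr}\Pi)+\mathcal A(w\Pi)+Z,\tag{2.11}$$
where the conditional $L^2$-norm of $Z$ is at most $2\|\nabla\Theta\|_F+2\|\Upsilon\|_F$.

*Step 3: the first two terms of (2.11).* By (2.4), each term of $w$ has trace norm $O_*(\sigma)$, so $\|w\|_{\rm tr}=O_*(p\sigma)$. By (2.9), $\partial w/\partial J$ is a sum of $4p$ maps $H\mapsto M_1HM_2$ satisfying
$$\|M_1\|_{\rm tr}\|M_2\|_{\rm tr}=O_*(\ell),\qquad \|M_1\|_F\|M_2\|_F=O_*(\sqrt\ell).\tag{2.12}$$
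Each term of $w$ contributes $O_*(1)$ to $\operatorname{tr}(wJ^*Q_\sigma)$ and $O_*(\ell\ell_j/n)$ to $\operatorname{tr}(wJ^*)$. Therefore $\mathcal Aw=O_*(p\ell)$.

Put $E_\tau=(\tau^2+J^*J)^{-1}$. The derivative of $\Pi$ in $J$ is $H\mapsto-\Pi J^*HE_\tau$. Since $\ell_\tau=L\ell\le\sqrt n$, we have
$$\begin{gathered}\|\Pi\|\le1/\ell_\tau,\qquad \|\Pi J^*\|\le n^{-1/2},\qquad \|\operatorname{tr}\Pi-1\|_2\lesssim1/\ell_\tau,\\ \|\Pi\|_F=O_*(\ell_\tau^{-1/2}),\qquad \|\partial\Pi/\partial J\|_F=O_*(1/\tau).\end{gathered}$$
It follows that
$$\mathcal A(w\operatorname{tr}\Pi)-\mathcal Aw=(\operatorname{tr}\Pi-1)\mathcal Aw-\operatorname{tr}(\Pi J^*wE_\tau)$$
has $L^1$-norm $O(p/L)$. The same bound holds for each of the three terms in
$$\mathcal A(w\Pi)=\sum\operatorname{tr}M_1\operatorname{tr}(M_2\Pi)-\operatorname{tr}(w\Pi J^*)\operatorname{tr}E_\tau+\operatorname{tr}\big(w\Pi J^*(Q_\sigma-I)\big).$$
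Indeed, they are $O_*(p\ell/\ell_\tau)$, $O_*(p\sigma/\tau)$ and $O_*(p/\ell_\tau+p\ell/n)$, respectively.

*Step 4: the remainder $Z$.* By (2.4) and (2.12),
$$\|\nabla\Theta\|_F\le\|\Pi\|_F\Big\|\frac{\partial w}{\partial J}\Big\|_F+\|w\|_F\Big(\Big\|\frac{\partial\Pi}{\partial J}\Big\|_F+\|\Pi\|_F\|Q_\sigma J\|_F\Big)=O_*(pL^{-1/2}).$$
To estimate $\Upsilon$, we use the following consequences of (2.3):
$$\begin{gathered}\partial_v'\log P=-(by^*J+\mu_\sigma^*)v,\qquad \partial_v'\Pi=\Pi v\mu_\tau^*,\\ \partial_v'\lambda_s=(1+\Psi_s)Q_sJv,\qquad \partial_v'\mu_s^*=(\mu_s^*v)\mu_s^*.\end{gathered}$$
The derivatives of $P$ and $\Pi$ contribute to $\|\Upsilon\|_F$ at most
$$\|w\|_F\Big(\frac{b\tau}{\sqrt n}\|\mu_\tau\|+\|\Pi\|\,\|\mu_\sigma\|+\operatorname{tr}\Pi\,\|\mu_\tau\|\Big)=O_*\Big(p\sqrt{b\sigma^2\ell_\tau/n}+p\rho\sqrt\ell\Big).$$
By (2.8), this is $O_*(pL^{-1/2})$.

Since $\Psi_s=O_*(1)$ for $s\ge\sigma$, the map $v\mapsto\partial_v'(\kappa\lambda_s\mu_{s'}^*)$, with the Frobenius norm on its values, has norm
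$$O_*\big(\kappa_j\rho\sqrt{\ell_j}/s_j^2\big)=O_*\big(\sqrt{b\sigma^2\ell_j/n}\big).$$
In $\Upsilon$ this map is applied to the columns of $\Pi$. Each term of $w$ therefore contributes
$$O_*\Big(\sqrt{b\sigma^22^j/(nL)}\Big)=O_*(L^{-1/2}).$$
Thus $\mathbb E|Z|\lesssim pL^{-1/2}$. Together with (2.10), (2.11) and Step 3, this proves the lemma. $\square$

**Lemma 2.6.** *The integral of $[D]$ is $o(1)$ over Phase I, $O(K^{-1/2})+o(1)$ over Phase II, and $o(1)$ over Phase III.*

*Proof.* Put $\bar k=\sigma\bar m_\sigma$. For any deterministic $\bar\Psi$, formula (2.5) can be written, up to a term depending only on $t$, as
$$\tfrac12D=\Big(1+\frac{\dot\sigma}\sigma+\bar\Psi\Big)k+(k-\bar k)(\Psi_\sigma-\bar\Psi)+\|\mu_\sigma\|^2+\Big(\operatorname{Re}\operatorname{div}_Pu-(b\sigma^2-\bar k)\Psi_\sigma\Big).$$
In Phases I and II, Lemma 2.2(b) gives $\|k-\bar k\|_2\le3$.

In Phase I take $\bar\Psi=\rho^2\bar k/\sigma^2=b/(1+b)$. The first and last terms vanish. By Lemma 2.2,
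$$[D]\lesssim\rho^2\sqrt\ell/\sigma^2\le\sqrt{b/n}.$$
The integral is $O(\sqrt{b_1/n})=o(1)$.

In Phase II take $\bar\Psi=1/\theta$. By (2.7), the coefficient of $k$ is $O(1/L)$. We have $\mathbb E\Psi_\sigma=\rho^2\,\mathbb Em_\sigma/\sigma$ and $\rho^2\sqrt n/\sigma=\theta^{-1}\sqrt{b/(1+b)}$. Lemma 2.2 and (2.8) therefore give
$$\|\Psi_\sigma-\bar\Psi\|_2+\operatorname{sd}\|\mu_\sigma\|^2\lesssim\ell^{-1/2}.$$
Since $b\sigma^2-\bar k=A\sigma$, Lemma 2.5 applies to the last term. Hence $[D]\lesssim\ell^{-1/2}+pL^{-1/2}$. The phase lasts $O(\log n)$, and $\ell$ decreases exponentially to a value at least $K/2$. The integral is $O(K^{-1/2}+L^{-1/2}\log^2n)$.

In Phase III use (2.5) directly. Lemma 2.2(a) gives
$$\mathbb E(b\sigma^2\Psi_\sigma)\le\mathbb Ek\le1/L,\qquad \mathbb E\big(k\Psi_\sigma+\|\mu_\sigma\|^2\big)=\rho^2\,\mathbb E(m_\sigma^2+R_\sigma)\le\rho^2n.$$
The integral is $O(L^{-1}\log n+n/b_2)=o(1)$. $\square$

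It remains to follow the flow with long steps. For this we use norms attached to the center of a step.

**Definition 2.7.** For $s>0$, let $W_s=(I+J^*J/s^2)^{1/4}$ and $W_s'=(I+JJ^*/s^2)^{1/4}$. On the domain and range of $g$, respectively, put
$$\|z\|_{(s)}=\|W_sz\|,\qquad |\eta|_{(s)}=s^{-1}\|W_s'^{-1}\eta\|.$$
Let $\gamma_0(s)=L\max\{1,\sqrt{n/\ell_s}\}$. We say that $(F,x)$ satisfies the *center $\gamma_0$-condition at scale $s$* if $|y|_{(s)}\le\rho\gamma_0(s)$ and
$$|g(z)-y-Jz|_{(s)}\le\gamma_0(s)\|z\|_{(s)}^2\qquad\text{whenever }\|z\|_{(s)}\le2.$$

Note that $|Jz|_{(s)}\le\|z\|_{(s)}$, and that $\|z\|\le\|z\|_{(s)}\le\|z\|_{(\sigma)}$ for $s\ge\sigma$.

**Lemma 2.8.** *For each $s\ge\varsigma$, the center $\gamma_0$-condition at scale $s$ holds with $P_{b,\sigma}$-probability at least $1-n^{-3}$.*

*Proof.* Put $\omega=\operatorname{tr}W_s^{-2}=\operatorname{tr}W_s'^{-2}$. Comparing eigenvalue by eigenvalue gives
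$$\omega\lesssim s\sum_{i\ge0}m_{2^is}.$$
For the $O(\log n)$ indices with $2^is\le\sqrt n$, apply Lemma 2.2(a) with $q$ of order $\log n$. For the others use $m_{s'}\le n/s'$. With probability at least $1-n^{-4}$ we obtain $\omega\lesssim(\ell_s+1)\log n$.

Condition on $J$. Let $X_r$ be the supremum of $\operatorname{Re}\zeta^*T_r(z,\dots,z)/r!$ over $\|W_sz\|\le1$ and $\|W_s'\zeta\|\le1$. Both ellipsoids lie in the Euclidean unit ball and have Gaussian width $O(\sqrt\omega)$. The increments of the process have variance at most
$$\big(\|\zeta-\zeta'\|^2+r^2\|z-z'\|^2\big)/r!.$$
The Sudakov–Fernique inequality [18] gives $\mathbb EX_r\lesssim r\sqrt{\omega/r!}$.

Thus $X=\sum_{r\ge2}2^rX_r$ has mean $O(\sqrt\omega)$. It is also an $O(1)$-Lipschitz function of standard Gaussian variables. By Gaussian concentration, with conditional probability at least $1-n^{-4}$,
$$X+\|W_s'^{-1}y\|/\rho\lesssim\sqrt\omega+\sqrt{\log n}.$$
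Since $\ell_s\ge1/L$, the right side is $o(L\sqrt{\ell_s})$. Dividing by $s$ gives both required inequalities. $\square$

The next lemma is deterministic. Put
$$h=L^{-5}n^{-1/4}.$$

**Lemma 2.9.** *Suppose that at time $t_0$ the pair $(F,x)$ satisfies the center $\gamma_0$-condition at scale $\sigma$ and, in Phase II, also at scales $s_1,\dots,s_p,\tau$. Then the solution $x(t)$ of the equation of that phase with $x(t_0)=x$ extends holomorphically to $|t-t_0|\le2h$. On this disc, $\|x(t)-x\|\le d^{-1/2}$.*

*Proof.* We may assume $U(t_0)=I$. All norms are frozen at $t_0$.

For an invertible matrix $U$, put $\widetilde U=(U^*)^{-1}$. Extend $v(t,U)$ holomorphically by taking $y,J$ from $F\circ U$, and $y^*,J^*,\overline T$ from $F\circ\widetilde U$. The holomorphic extension of $v^*$ is $\tilde v^*$, where $\tilde v=v(\bar t,\widetilde U)$. This makes (2.2) a holomorphic differential equation. Along rays from $t_0$, the matrix $\widetilde U$ satisfies an equation of the same form, with $v$ and $\tilde v$ exchanged. The estimates below therefore apply to both $U$ and $\widetilde U$.

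Set $M=L^{19/4}n^{1/4}/\gamma_0(\sigma)$ and $r=2hM$, so that $r\gamma_0(\sigma)=o(1)$. Suppose the solution exists on a disc of radius at most $2h$ and satisfies
$$\|v\|_{(\sigma)},\ \|\tilde v\|_{(\sigma)}\le M.\tag{2.13}$$
We show that (2.13) then holds with $M/2$.

Fix one of the scales $s$ in the statement. The generator in (2.2) is block off-diagonal. By the Picard series, the off-diagonal blocks of $U$ are $O(r/\sqrt d)$ and its diagonal blocks are $I+O(r^2/d)$, in the norms induced by $\|\cdot\|_{(s)}$. For $\|z\|_{(s)}\le1$ we can therefore write
$$F\big(U(1,z/\sqrt d)\big)=\chi(z)^d\,g(\zeta(z)),\qquad \chi(z)=1+O(r/d),\qquad \|\zeta(z)-z\|_{(s)}\lesssim r.$$
Let $y_U,J_U,T_U$ be the value and first two derivatives of this map at zero. The center condition and Cauchy's estimates give, in the induced norms,
$$|y_U|_{(s)}\lesssim\rho\gamma_0(s)+r,\qquad |J_U-J|_{(s)}\lesssim r\gamma_0(s)=o(1),\qquad |T_U|_{(s)}\lesssim\gamma_0(s).\tag{2.14}$$

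Consider
$$G=\begin{pmatrix}s&J^*\\J&-s\end{pmatrix},\qquad G^{-1}=\begin{pmatrix}s(s^2+J^*J)^{-1}&J^*Q_s\\Q_sJ&-sQ_s\end{pmatrix}.$$
We have $|G|^{1/2}=\sqrt s\operatorname{diag}(W_s,W_s')$. Let $G_t$ be the holomorphic extension of $G$ along the solution. Since $s(t)/s(t_0)=1+O(h)$, estimate (2.14) shows that $|G|^{-1/2}(G_t-G)|G|^{-1/2}$ has norm $o(1)$. By the Banach lemma, $G_t$ is invertible and
$$\big\||G|^{1/2}G_t^{-1}|G|^{1/2}\big\|\le2.$$
For the extended quantities this gives
$$\|\mu_s\|_{(s)}+s\|W_s'\lambda_s\|\lesssim\rho\gamma_0(s)+r,\qquad \|W_\tau\Pi W_\tau\|\lesssim1/\ell_\tau.\tag{2.15}$$

In all three phases $\Lambda\le KL^{5/2}n^{1/4}$. Hence
$$\gamma_0(\sigma)\|\mu_\sigma\|_{(\sigma)}\lesssim L^2(1+\Lambda)\lesssim KL^{9/2}n^{1/4}.$$

We next bound $u$ in Phase II. By (2.8), $\rho\gamma_0(s_j)\gamma_0(\sigma)\ge\Lambda2^{-p/2}\ge1$, so $r\le\rho\gamma_0(s_j)$. The inequalities $W_{s_j}\le W_\sigma\le\sqrt L\,W_\tau$, between commuting matrices, and (2.15) give $\|W_\sigma\Pi W_{s_j}\|\lesssim1/\ell$. Norms at adjacent scales differ by a bounded factor. By (2.14) and (2.15), the $j$th part of $u$ thus has $\|\cdot\|_{(\sigma)}$-norm
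$$\lesssim\kappa_j\rho^2\gamma_0(s_j)^3/\ell\le L^3\sqrt{\ell_j/n}.$$
Therefore
$$\gamma_0(\sigma)\|u\|_{(\sigma)}\lesssim L^42^{p/2}\le L^{9/2}n^{1/4}.$$

For large $n$, these bounds give (2.13) with $M/2$. The same estimates hold at $t_0$, where $U=I$. They also keep the solution in a compact part of the domain of the holomorphic field. The solution therefore continues to the whole disc. Finally, $\|Ue_0-e_0\|\lesssim r/\sqrt d=o(d^{-1/2})$. $\square$

**The method.** Draw $x$ uniformly from the unit sphere. Divide each phase into the least possible number of time intervals of length at most $h$. On each interval $[t_0,t_1]$, in order, perform the following step.

1. Compute the Taylor polynomial of degree $q=\lceil12\log_2n\rceil$ of the solution with $x(t_0)=x$. Let $\hat x$ be its value at $t_1$.
2. Draw a standard Gaussian vector $\xi\in\mathbb C^{n+1}$, and replace $x$ by the normalization of $\hat x+n^{-10}d^{-1/2}\xi$.

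The output is the last point $x$.

We can now prove the main result.

**Theorem 2.10.** *For every $\delta\in(0,1)$ there are $K$ and $n_0$ with the following property. Let $n\ge n_0$ and $d\ge2$, and let $F$ be a standard Gaussian system of $n$ complex homogeneous equations of degree $d$ in $n+1$ variables. Then the method stops after*
$$O(n^{1/4}\log^{26}n)$$
*steps and $n^{1/4}N(\log n)^{O(1)}$ operations in the real-number model. With probability at least $1-\delta$, over $F$ and the random choices of the method, its output satisfies*
$$\alpha(F,x)\le n^{-1/2}.$$
*In that event, Newton's method started at $x$ converges quadratically to a solution of (1.1). The implied constants are absolute.*

*Proof.* *Cost.* The time variable runs from $-\log n$ to $5\log n$. This gives $O(h^{-1}\log n)$ steps.

The field can be computed without a frame, by identifying the domain of $g$ with $x^\perp$. Then $J=d^{-1/2}F'(x)(I-xx^*)$, and $T$ is the restriction of $d^{-1}F''(x)$ to $x^\perp$. A dense system can be evaluated in $O(N)$ operations. By the Baur–Strassen theorem [4], the gradient of a polynomial costs a constant multiple of its evaluation. Hence $F'(x)$, and each of the $2p$ contractions of $F''(x)$ in (2.6), costs $O(N)$. Each of the $O(p)$ matrix inversions costs $O(n^3)=O(N)$.

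Running this computation $q$ times on power series truncated at order $q$ yields the Taylor polynomial. One step therefore costs $N(\log n)^{O(1)}$.

*Effect of one step on the law.* Suppose that $(F,x)$ has law $P_{t_0}$. By Lemma 2.8, the hypotheses of Lemma 2.9 hold with probability $1-O(n^{-2})$. In that case Cauchy's estimate gives
$$\|\hat x-x(t_1)\|\le2^{-q}d^{-1/2}.$$
After the Gaussian perturbation, replacing $\hat x$ by $x(t_1)$ changes the law by $O(2^{-q}n^{10})=O(n^{-2})$ in total variation. By Lemma 2.3, the law of $(F,x(t_1))$ is within $2\int_{t_0}^{t_1}[D]\,dt$ of $P_{t_1}$.

We must also bound the effect of the perturbation on $P=P_{t_1}$. Its kernel on the sphere is symmetric and rotation invariant, and it moves a point by mean geodesic distance $O(n^{-10}\sqrt{n/d})$. Join a uniform point to its perturbation by a shortest geodesic. Given the length, the point at any fixed fraction of this geodesic is again uniform. Integrating $\|\operatorname{grad}_xP\|$ along it shows that the perturbation changes $P$ by at most
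$$O\big(n^{-10}\sqrt{n/d}\big)\;\mathbb E\|\operatorname{grad}_x\log P\|.$$
By (2.3),
$$\|\operatorname{grad}_x\log P\|\le2\sqrt d\,\big(\|T\|_F\|Q_\sigma J\|_F+\|\mu_\sigma\|+b\|J\|\,\|y\|\big).$$
The identity $\mathbb E\mathcal AJ=0$ gives $\mathbb E\|J\|_F^2\le n^2+n$. Since $\sigma\ge\varsigma$ and $b\le n^{10}$, the mean of the last display is $O(\sqrt d\,n^7)$.

Thus one step carries $P_{t_0}$ to within $2\int_{t_0}^{t_1}[D]\,dt+O(n^{-2})$ of $P_{t_1}$. Markov kernels do not increase total variation, so these errors add over the steps.

*Phases I and II.* At $b=b_0$, Hadamard's inequality bounds the Gaussian mean of $\det(I+JJ^*/\sigma^2)$ by $e^{n^2/\sigma^2}$. Hence
$$P_{b_0,\sigma}\ge1-n^2/\sigma^2-b_0\|y\|^2,$$
and the initial law is within $O(1/n)$ of $P_{b_0,\sigma}$. Let $\sigma_2$ be the last value of $\sigma$ in Phase II. By Lemma 2.6, the law at the end of that phase is within $O(K^{-1/2})+o(1)$ of $P_{b_2,\sigma_2}$. Choose $K$ so that this distance is at most $\delta/2$ for large $n$.

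*Phase III from its own initial law.* Suppose first that Phase III starts from $P_{b_2,\varsigma}$. By Lemma 2.6, its output is within $o(1)$ of $P_{b_3,\varsigma}$.

Under this last law $\mathbb Ek\le1/L$. Since $k<1/2$ forces all singular values of $J$ to exceed $\varsigma$, we have $\|J^{-1}\|\le L\sqrt n$ with probability at least $1-2/L$. Moreover,
$$\mathbb E\|y\|^2\le n^{-9},\qquad \mathbb E\sum_{r\ge2}n^{-r-1}\|T_r/r!\|_F^2\le\sum_{r\ge2}\frac1{r!}<1.$$
So, with probability $1-O(1/n)$, we have $\|y\|\le n^{-4}$ and $\|T_r/r!\|\le n^{2(r-1)}$ for all $r\ge2$. On these events
$$\beta\le Ln^{-7/2},\qquad \gamma\le Ln^{5/2},\qquad \alpha\le L^2/n\le n^{-1/2}.$$
Started from $P_{b_2,\varsigma}$, Phase III therefore fails with probability $o(1)$.

*The change of damping.* The normalizing constant in Definition 2.1 increases with $\sigma$. Hence
$$\log\frac{P_{b_2,\sigma_2}}{P_{b_2,\varsigma}}\le\log\frac{\det(\sigma_2^2+JJ^*)}{\det(\varsigma^2+JJ^*)}=2\int_\varsigma^{\sigma_2}m_s\,ds.$$
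By Lemma 2.2(a), the right side has $P_{b_2,\sigma_2}$-mean at most $2\sigma_2\sqrt n\le4K$. Outside a set of $P_{b_2,\sigma_2}$-probability at most $\delta/4$, the density ratio is therefore at most $e^{16K/\delta}$.

The total failure probability is at most
$$\frac\delta2+\frac\delta4+e^{16K/\delta}\,o(1),$$
which is less than $\delta$ for large $n$. Quadratic convergence follows from Theorem 1.1. $\square$

**Remark 2.11.** (a) Since $n\le(2N)^{1/3}$, the cost is at most $N^{13/12}(\log n)^{O(1)}$ for every common degree $d\ge2$.

(b) The exponent $1/4$ comes from a balance. Up to logarithms, Phase I reaches a given value of $\ell$ in $\sqrt{n/\ell}$ steps. The estimates of Lemma 2.5 become effective once $\ell$ is slightly below $\sqrt n$. We do not prove that this exponent is optimal.

## 3. Example

We illustrate the bound on quadratic systems.

**Example 3.1.** Let $d=2$, so that $N=n(n+1)(n+2)/2$. Table 1 lists the resulting upper bounds, omitting constants and logarithms.

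*Table 1. Bounds for $n$ random quadratic equations.*

| Method | Steps | Operations | Type of bound |
|---|---|---|---|
| Beltrán and Pardo [5] | $n^4$ | $n^7$ | average |
| Armentano et al. [3] | $n^{5/2}$ | $n^{11/2}$ | average |
| Lairez [9] | $n^4$ | $n^9$ | average |
| Theorem 2.10 | $n^{1/4}$ | $n^{13/4}$ | probability $1-\delta$, large $n$ |

By Markov's inequality, each average bound yields a bound of the same order at any fixed success probability. Reading the coefficients already takes about $n^3/2$ operations. The comparison is asymptotic: the logarithmic factors and the threshold $n_0$ in our proof are large, and no numerical performance is claimed.

**Conclusions.** For Gaussian complex systems of a common degree and large $n$, a point satisfying the Smale–Wang criterion can be reached in $n^{1/4+o(1)}$ steps, with any fixed probability below one and independently of the degree. A center condition determines the step length, and a second-order correction keeps the current point distributed so that this condition continues to hold. Unequal degrees, and a mean time to success of the same order, are not covered here.
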